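\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Good Elimination Orders for Binary Polynomial Optimization Are NP-Hard to Find}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boros recently described a variable elimination method for binary polynomial optimization in which the work of a step is governed by the size of a union closure. The method is efficient when the $n$ variables are eliminated in a good order. He left open how to choose the order in general, and whether his sufficient condition, local $(\tau,K)$-boundedness, can be tested in polynomial time.

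We show that this test is coNP-complete, already for $\tau=1$ and $K=n$. For every constant $C$ it is NP-hard to distinguish hypergraphs that can be eliminated with work $O(n)$ per step from those that require $2^{(\log n)^C}$ in some step. For polynomials (of unbounded degree), where terms may cancel, it is NP-hard to distinguish constant work per step from $2^{\Omega(n)}$. This last gap is the largest possible, up to the constant in the exponent. Both gaps hold even if sets of variables may be eliminated together.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ indices and let $\BB=\{0,1\}$. A function $f:\BB^V\to\mathbb Z$ can be written in exactly one way as
\[
f(\mathbf x)=\sum_{H\in\cH(f)}c_H\prod_{v\in H}x_v
\]
with a hypergraph $\cH(f)\subseteq 2^V$ and nonzero integers $c_H$, see \cite{BH}. Binary polynomial optimization (BPO) asks for the maximum of a function given in this form. To \emph{eliminate} a set $S\subseteq V$ is to replace $f$ by the function $f_S$ of the remaining variables that is obtained by maximizing over $x_v$, $v\in S$. All logarithms below are binary.

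Eliminating the variables one at a time is the classical basic algorithm, see \cite{HR}. It is polynomial for bounded tree-width \cite{CHJ} and for $\beta$-acyclic hypergraphs \cite{DD}. Boros \cite{Boros} determined the monomials that the elimination of a set can create, and derived these and further tractable classes from a single procedure. For each class a separate argument supplies the order of elimination. Cooper and Castro \cite{CC} give a related tractability condition, in terms of decision diagrams, which also depends on an order of the variables.

It is natural to ask for one rule that finds a good order whenever there is one. For graphs such a rule exists: polynomial work corresponds to tree-width $O(\log n)$, and in this range tree-width can be approximated within a constant factor in polynomial time, see \cite{Korhonen}. Orders of bounded nest-set width can be found efficiently, too \cite{Lanzinger}. On the negative side, Bergougnoux, Bonnet and Duron \cite{BBD} proved that mim-width and its variants are NP-hard to compute for a constant width, and Bonnet \cite{Bonnet} proved that tree-width, mim-width and boolean-width are NP-hard to approximate within any constant factor. For formulas, it is NP-complete to decide whether there is a Davis--Putnam elimination in which each resolvent is contained in a parent clause \cite{OPS}. Closest in spirit to our results is the theorem of Atserias and M\"uller \cite{AM}, extended to ordered resolution by Bell \cite{Bell}, that it is NP-hard to distinguish polynomial from $2^{n^{\Omega(1)}}$ refutation length. These results concern other measures. We are not aware of an earlier hardness result for the method of \cite{Boros} in the range where its work is polynomial.

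\subsection{Our Contributions}

Let us recall the method. For $\cH\subseteq 2^V$ and $X\subseteq V$ put
\[
\cR(\cH,X)=\{H\in\cH\mid H\cap X=\emptyset\},\quad
\cT(\cH,X)=\{H\setminus X\mid H\in\cH,\ H\cap X\ne\emptyset\},
\]
and let $\cT^u$ denote the family of all unions of members of $\cT$, including $\emptyset$. The hypergraph $\cR(\cH,X)\cup\cT(\cH,X)^u$ on $V\setminus X$ is the \emph{projection} of $\cH$. Boros proves that
\begin{equation}\label{e-boros}
\cH(f_X)\subseteq\cR(\cH,X)\cup\cT(\cH,X)^u\qquad\text{for }\cH=\cH(f).
\end{equation}
His procedure, called SBVE, computes $f_X$ from $2^{|X|}\,|\cT(\cH,X)^u|$ function values, in time polynomial in this number and in the size of $f$. We call this number the \emph{work} of the step. A nonempty set $X$ is a \emph{$(\tau,K)$-nest} if $|X|\le\tau$ and $|\cT(\cH,X)^u|\le K$. A hypergraph is \emph{locally $(\tau,K)$-bounded} if it has no vertices, or if it has a $(\tau,K)$-nest and the projection along every such nest is again locally $(\tau,K)$-bounded.

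Our first result answers the question of \cite{Boros} whether this property can be tested efficiently. Recognizing locally $(1,n)$-bounded hypergraphs is coNP-complete (Theorem~\ref{t-local}).

Local boundedness requires every sequence of nests to succeed, while the algorithm needs only one. Our second result shows that this larger class cannot be recognized even approximately. For every constant $C$ it is NP-hard to distinguish hypergraphs that can be eliminated through $(1,n)$-nests from those for which every sequence of projections has a step of work more than $2^{(\log n)^C}$ (Theorem~\ref{t-hyper}). On the logarithmic scale on which tree-width is measured, this is a gap of an arbitrary polylogarithmic factor.

These two results depend only on the hypergraph. Procedure SBVE itself continues with the actual polynomial $f_X$, and so it profits from cancellations. For this version our third result gives the largest possible gap: it is NP-hard to distinguish polynomials that can be eliminated with constant work per step from those that require $2^{\Omega(n)}$ (Theorem~\ref{t-poly}). The exponential bound persists if the intermediate functions may be written with complemented variables, for instance as posiforms. The polynomials in this reduction have unbounded degree.

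Thus, unless P${}={}$NP, no rule for choosing the eliminated sets makes the method polynomial on all inputs on which a good choice exists. These are bounds for the elimination method, and we do not claim that BPO itself is hard on these inputs.

\section{Repeated projections}

We assume throughout that $\emptyset\in\cH$, which changes no union closure. Given $S\subseteq V$, call two sets adjacent if they have a common element in $S$. This defines the \emph{$S$-components} of a family $\cF$ of sets, and $\cF$ is \emph{$S$-connected} if it has exactly one. The \emph{trace} of $\cF$ is $(\bigcup\cF)\setminus S$. We denote by $\cH_S$ the set of traces of the $S$-connected subfamilies of $\cH$. The next lemma is an analogue of the description of fill edges by paths in \cite{RTL}.

\begin{lemma}\label{l-connected}
Projecting along the elements of $S$ one at a time, in any order, turns $\cH$ into $\cH_S$. For $v\notin S$ and $S'=S\cup\{v\}$, the family $\cT(\cH_S,\{v\})^u$ consists of $\emptyset$ and of the traces, with respect to $S'$, of the $S'$-connected subfamilies that cover $v$.
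\end{lemma}

\begin{proof}
A family that does not cover $v$ is $S'$-connected exactly when it is $S$-connected. A family that covers $v$ is $S'$-connected exactly when it is a union of $S$-connected families each of which covers $v$. This proves the second claim, and the first follows by induction on $|S|$.
\end{proof}

We write $\cost(v,S)=|\cT(\cH_S,\{v\})^u|$. Note that $\cost(v,S)\le|\cH_{S\cup\{v\}}|$.

\begin{definition}
The \emph{elimination width} $w(\cH)$ is the least $K$ for which some order $v_1,\dots,v_n$ of $V$ has $\cost(v_i,\{v_1,\dots,v_{i-1}\})\le K$ for all $i$.

A \emph{run} is an ordered partition $X_1,\dots,X_k$ of $V$ into nonempty blocks. Put $S_i=X_1\cup\dots\cup X_i$. The \emph{work} of the run is
\[
\max_i\ 2^{|X_i|}\,|\cT(\cG_{i-1},X_i)^u|.
\]
Here, for a run \emph{on a hypergraph} $\cH$, we let $\cG_0=\cH$ and let $\cG_i$ be the projection of $\cG_{i-1}$ along $X_i$. For a run \emph{on a polynomial} $f$ we let $\cG_i=\cH(f_{S_i})$.
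\end{definition}

The work never exceeds $2^n$. If it is at most $K$, then in both versions
\begin{equation}\label{e-growth}
|\cG_i|\le|\cG_0|+iK,
\end{equation}
where for polynomials we use \eqref{e-boros}. A union closure can be built by adding its generators one at a time, stopping when it becomes too large. Hence we can test whether a given run has work at most $K$ in time polynomial in $K$ and the input size.

\begin{lemma}\label{l-blocks}
If a run on $\cH$ has work at most $K$, then $|\cH_S|\le|\cH|+nK$ whenever $S_{i-1}\subseteq S\subseteq S_i$ for some $i$.
\end{lemma}

\begin{proof}
Assume inductively that $\cH_{S_{i-1}}\subseteq\cG_{i-1}$, and let $\cF$ be $S$-connected. If $\cF$ covers no element of $S\cap X_i$, then it is $S_{i-1}$-connected, and its trace is a member of $\cG_{i-1}$. Otherwise each of its $S_{i-1}$-components covers such an element, and so the part of its trace outside $X_i$ belongs to $\cT(\cG_{i-1},X_i)^u$. For $S=S_i$ this gives $\cH_{S_i}\subseteq\cG_i$. In general it gives $|\cH_S|\le|\cG_{i-1}|+K$, and we apply \eqref{e-growth}.
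\end{proof}

\section{Lower Bounds}

The three reductions below are independent, and each has its own notation.

\subsection{Locally bounded hypergraphs}

Given $K$, let us call the elimination of $v$ after $S$ \emph{legal} if $\cost(v,S)\le K$. By Lemma~\ref{l-connected}, $\cH$ fails to be locally $(1,K)$-bounded exactly when legal eliminations can lead to a set $S\ne V$ after which no elimination is legal.

We reduce from the NP-complete problem of deciding whether the points of a system of $m\ge1$ triples can be $2$-colored with no monochromatic triple \cite{Lovasz}. We may assume that each point lies in a triple. Take a pair of complementary \emph{literals} $a,\bar a$ for each point $a$, and one further pair $s,t$ with $\bar s=t$ and $\bar t=s$. Let $\cA$ be the following list of $25m$ sets of literals:
\begin{itemize}
\item the set $\{a,\bar b\}$, for each triple and each ordered pair $(a,b)$ of distinct points in it;
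\item $10m$ copies of $\{s\}$ and $9m$ copies of $\{t\}$.
\end{itemize}
Let $p$ be the number of literals and let $\Lambda=p^2+3$. For each member $A$ of the list create $\Lambda$ new vertices, its \emph{tags}, and write $A_d=A$ for each of these tags $d$. Let $W$ be the set of all literals and tags. The hyperedges of $\cH$ are the complementary pairs and the sets
\[
H_d=W\setminus(A_d\cup\{d\})\qquad\text{for all tags }d.
\]

Consider $S\subseteq W$ and $v\in W\setminus S$, and put $S'=S\cup\{v\}$. A literal $\ell$ is \emph{open} if $\ell\notin S'$ and $\bar\ell\in S'$. Let $o(A)$ be the number of open literals in $A$. A member $A$ of $\cA$ is \emph{visible} if $v\notin A$ or $\bar v\in S$. We define
\[
\Phi(v,S)=\sum_{A\in\cA\text{ visible}}2^{o(A)}.
\]

\begin{lemma}\label{l-cost}
We have $\cost(v,S)<\Lambda(\Phi(v,S)+1)$. If $S$ contains no tag, then $\cost(v,S)\ge\Lambda\Phi(v,S)$ for a literal $v$, and $\cost(v,S)\ge\Lambda\Phi(v,S)-4$ for a tag $v$.
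\end{lemma}

\begin{proof}
We count the traces of the $S'$-connected families covering $v$. If such a family contains no $H_d$, then it consists of the pair of $v$. If it contains some $H_d$ and covers all tags outside $S'$, then its trace is $W\setminus S'$ minus at most two literals. Together with $\emptyset$, these cases give at most $p^2+2<\Lambda$ sets.

Every other family misses exactly one tag $d\notin S'$. It consists of $H_d$ and some pairs, each of which meets $H_d$ in $S'$. The pair of a literal $\ell\in A_d$ can be used exactly when $\bar\ell\in S'$, and it changes the trace exactly when $\ell$ is open. The other pairs lie inside $H_d$. Hence $v$ can be covered exactly when $A_d$ is visible, and then the tag $d$ accounts for $2^{o(A_d)}\le4$ traces. Summing over $d\notin S'$ proves the lemma.
\end{proof}

\begin{theorem}\label{t-local}
It is coNP-complete to decide whether a hypergraph on $n$ vertices is locally $(1,n)$-bounded.
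\end{theorem}

\begin{proof}
A legal sequence that cannot be continued is a certificate of failure, and it can be checked in polynomial time since each of its steps adds at most $n$ hyperedges. For hardness put $K=33m\Lambda-1$. We have $|W|\le K$, and we add isolated vertices to reach $n=K$. These can always be eliminated and affect no other cost, so we ignore them. By Lemma~\ref{l-cost} an elimination is legal whenever $\Phi\le33m-1$.

No two open literals are complementary. If one literal of each point is open, then these literals define a coloring, and the sum of $2^{o(A)}$ over the six sets of a triple is $12$ if the triple is monochromatic and $14$ otherwise. Having fewer open literals only decreases this sum.

Assume that there is no proper coloring. Then the triples always contribute less than $14m$ to $\Phi$. Given any $S\ne W$, choose $v=s$ if $s\notin S$, otherwise $v=t$ if $t\notin S$, and otherwise any $v\notin S$. The copies of $\{s\}$ and $\{t\}$ contribute $18m$ if $s,t\notin S$, and $19m$ in the other cases. So this elimination is legal, and $\cH$ is locally $(1,K)$-bounded.

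Assume now that there is a proper coloring, and eliminate one at a time the complements of its literals. In each step some set $\{a,\bar b\}$ is invisible, so $\Phi\le(14m-1)+19m$. Next eliminate $s$, for which $\Phi=14m+18m$. All these steps are legal. Afterwards $t$ has $\Phi=33m$, and so its cost exceeds $K$. For every other remaining vertex all sets are visible and $t$ is open. Thus $\Phi\ge6m+10m+18m$, and the cost is at least $34m\Lambda-4>K$. No elimination is legal.
\end{proof}

\subsection{Elimination orders for hypergraphs}

A \emph{label cover} instance consists of a bipartite multigraph with sides $J$ and $W$, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e=jw$ if $\pi_e$ sends the label of $j$ to the label of $w$. The \emph{value} is the largest fraction of edges that one labeling satisfies. Let $N$ be the maximum of the numbers of vertices, edges and labels. We may assume that $N$ is large.

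\begin{theorem}[{\cite[Corollary 1.4]{DS}}]\label{t-DS}
It is NP-hard to distinguish label cover instances of value $1$ from those of value at most $\varepsilon=1/\log^2N$. \qed
\end{theorem}

The result in \cite{DS} holds for every power of the logarithm, but allows edge weights and partial maps. To obtain the form above, replace each of the $m$ edges by $\lfloor2m\omega\rfloor$ copies, where $\omega$ is its share of the total weight; this at most doubles the value. Then replace each label of $j$ on which an incident map is undefined by a duplicate of a label on which all are defined. (If there is none, the value is not $1$.)

Fix a positive integer $h$, and put $B=\lfloor\sqrt{\log N}\rfloor$ and $M=B^h$. Consider a table with \emph{rows} $(j,i)\in J\times\{1,\dots,M\}$ and \emph{cells} $(j,i,k)$, $k\in\Sigma$. We first pass to a congestion problem on this table. Gaps of this kind are known for vector scheduling \cite{CK,Sandeep}, and we prove the version that we need.

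\begin{lemma}\label{l-table}
In polynomial time we can construct a set $\Omega$ of at most $N^5$ \emph{slots}, each lying in a cell and having a \emph{color}, such that every cell contains a slot and the following hold.
\begin{itemize}
\item[(a)] If the value is $1$, then we can choose one cell in each row so that the slots in the chosen cells have pairwise distinct colors.
\item[(b)] If the value is at most $\varepsilon$, then any cells $(j,i_j,k_j)$, one for each $j\in J$, contain between them $B$ slots of the same color.
\end{itemize}
\end{lemma}

\begin{proof}
Take a prime $p\in[N,2N]$ and let $Q=\lceil\log^2N\rceil$. For each nonisolated $w\in W$ repeat its edges cyclically to form a list indexed by $\mathbb Z_p$. A color is specified by such a $w$, two elements $a,b\in\mathbb Z_p$, a modulus $q\le Q$, distinct residues $\rho_1,\dots,\rho_B$ modulo $q$, and indices $i(1),\dots,i(B)\in\{1,\dots,M\}$. Let $e_t=j_tw$ be entry $a+tb$ of the list. For each $t=1,\dots,B$ and each $k$ with $\pi_{e_t}(k)\equiv\rho_t\pmod q$, put a slot of this color in the cell $(j_t,i(t),k)$. Finally give every cell one more slot with a color of its own. Since $(QM)^B=N^{o(1)}$, there are at most $N^{4+o(1)}$ slots.

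For (a), take a labeling that satisfies all edges, and choose in row $(j,i)$ the label of $j$. A color can then have a chosen slot only for the index $t$ for which $\rho_t$ is the residue of the label of $w$, and it has at most one for this $t$.

For (b), let each edge $e=jw$ carry the label $\pi_e(k_j)$. There is a vertex $w$ at which no label is carried by more than an $\varepsilon$ fraction of the edges, since otherwise the most frequent labels would give a value above $\varepsilon$. In the list of $w$ each label occupies at most a $2\varepsilon$ fraction of the entries. For random $a,b$ the positions $a+tb$ are uniform and pairwise independent. As $2\varepsilon\binom B2<1$, for some $a,b$ the edges $e_1,\dots,e_B$ carry distinct labels. The product of the absolute differences of these labels is at most $N^{B^2/2}<2^Q$, while the least common multiple of $1,\dots,Q$ is at least $2^Q$ for $Q\ge7$ \cite{Nair}. Hence some $q\le Q$ does not divide the product, and the labels have distinct residues $\rho_t$ modulo $q$. With $i(t)=i_{j_t}$ we obtain the required color.
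\end{proof}

Order the cells lexicographically, denote the successor of a cell $c$ by $c^+$, and order the slots consistently with their cells. We now define \emph{gadgets}. A gadget is a hypergraph whose hyperedges are classified as \emph{short} or \emph{long}, together with a subset $D$ of its vertex set $V$, whose elements are its \emph{guards}.

The gadget of level $0$ has $V=D=\{q\}$ and the single long edge $\{q\}$. We call $q$ a \emph{leaf}. The gadget of level $\ell\ge1$ contains disjoint copies of the gadget of level $\ell-1$, one for each slot $s$. This \emph{child} $s$ has vertex set $V_s$ and guard set $D_s$. In addition there is a new vertex $d_r$ for each row $r$, and these new vertices form $D$. For a cell $c$ let $Z_c$ be the union of the sets $D_s$ over the slots in $c$. The hyperedges are as follows.
\begin{itemize}
\item The short edges are those of the children, and the \emph{links}
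\[
Z_c\cup Z_{c^+}\qquad\text{and}\qquad Z_c\cup Z_{c^+}\cup\{d_r\}
\]
for each cell $c$ other than the last, where $r$ is the row of $c$.
\item Each long edge $F$ of a child $s$ is extended to the long edge
\[
F\cup D\cup\bigcup\{V_{s'}\mid s'>s,\ s'\text{ and }s\text{ have different colors}\},
\]
which is said to \emph{start} at $s$.
\end{itemize}
Thus a gadget has one long edge for each leaf inside it. Let $\cH$ be the gadget of level $h$. It has $O(|\Omega|^h)$ vertices and hyperedges.

The links force a cheap order to keep, for every $j$, some set $Z_c$ intact as long as the guards remain. The long edges then make the guards expensive if many kept children have the same color. The next lemma makes this precise.

\begin{lemma}\label{l-no}
If the value is at most $\varepsilon$, then every order of the vertices of $\cH$ has an initial segment $S$ with $|\cH_S|\ge2^M$.
\end{lemma}

\begin{proof}
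Let $v$ be the first guard of the level $h$ gadget in the order, let $S$ be the set of its predecessors, and assume $|\cH_S|<2^M$. We claim that every gadget of level $\ell$ in the construction whose guards avoid $S$ has $B^\ell$ leaves outside $S$, such that in this gadget the long edge of each of them contains none of the others.

This is clear for $\ell=0$. Let $\ell\ge1$, and suppose that for some $j$ all cells $c=(j,i,k)$ have $Z_c\cap S\ne\emptyset$. The links $Z_c\cup Z_{c^+}$ between these cells form an $S$-connected subfamily of $\cH$. For any subset of the $M$ rows of $j$ we can add links that cover exactly the guards of those rows. This gives $2^M$ traces, a contradiction. So each $j$ has a cell with $Z_c\cap S=\emptyset$. By Lemma~\ref{l-table}(b) there are $B$ children of one color whose guards avoid $S$. A long edge starting at one of them is disjoint from the others. Hence the leaves supplied by induction for these $B$ children prove the claim.

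For $\ell=h$ we obtain $M$ long edges, all containing $v$, and each having its own leaf outside $S\cup\{v\}$. Therefore $|\cH_{S\cup\{v\}}|\ge2^M$.
\end{proof}

Assume next that the value is $1$, and fix chosen cells as in Lemma~\ref{l-table}(a). We process a gadget by calling \textsc{Prepare} and then \textsc{Finish}. On level $0$, \textsc{Prepare} marks the leaf as \emph{active} and \textsc{Finish} eliminates it. On higher levels they are defined as follows.

\medskip
\noindent\textsc{Prepare}: For each slot $s$ in increasing order, prepare child $s$, and if its cell is not chosen, finish it at once.

\smallskip
\noindent\textsc{Finish}: For each row $r$ in increasing order, finish the children in the chosen cell of $r$ one after the other, and then eliminate $d_r$.
\medskip

Note that \textsc{Prepare} eliminates no guard of the gadget on which it is called. Note also that, by induction on the level, a long edge contains no eliminated vertex before its leaf becomes active.

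\begin{lemma}\label{l-yes}
Every initial segment $S$ of this elimination order satisfies $|\cH_S|\le N^{O(1)}$, where the exponent depends only on $h$.
\end{lemma}

\begin{proof}
Consider a gadget of level $\ell$ at any moment of its processing, and let $S$ be its set of eliminated vertices. Its \emph{ports} are the sets $D$ and $V$ and the long edges of active leaves. A family of short edges and ports is \emph{admissible} if it is $S$-connected, or if each of its $S$-components contains a port. Let $\kappa_\ell$ be the maximum, over all moments, of the number of traces of admissible families. An $S$-connected family of nonempty hyperedges of $\cH$ is admissible or consists of one inactive long edge, so $|\cH_S|\le\kappa_h+|\cH|$. Since $\kappa_0\le2$, it suffices to prove
\begin{equation}\label{e-kappa}
\kappa_\ell=O(|\Omega|\,\kappa_{\ell-1}^3).
\end{equation}

\emph{Children.} A link or port that meets $V_s$ does so in a port of child $s$. Consider the nonempty intersections of the members of an admissible family $\cF$ with $V_s$. An $S$-component of these that has no port of the child is also an $S$-component of $\cF$ without a port, and so it is all of $\cF$. Thus the intersections form an admissible family of the child, and the trace of $\cF$ inside $V_s$ has at most $\kappa_{\ell-1}$ possible values.

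Call \emph{current} the child in which a leaf was activated or a vertex was eliminated most recently (initially, the first child), and let $c_*$ be its cell. Every other child is \emph{gone} (entirely eliminated), \emph{waiting} (prepared, with \textsc{Finish} not begun), or \emph{fresh} (untouched). Waiting children lie in chosen cells, and fresh ones come after the current one. For both kinds $D_s\cap S=\emptyset$.

\emph{Links.} A \emph{barrier} is a chosen cell $c$ with $Z_c\cap S=\emptyset$. The barriers cut the sequence of links into at most $|\Omega|+1$ \emph{segments}. A link is \emph{touched} if it meets $S$. We need three observations.
\begin{itemize}
\item[(i)] On a path of adjacent short edges, all links lie in one segment. Indeed, two successive links of the path either share an eliminated guard $d_r$, or both contain a set $Z_c$ that meets $S$. In the first case there is no barrier in rows up to $r$, so both links lie in the first segment. In the second case $c$ is not a barrier.
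\item[(ii)] A touched link can meet a fresh child only in the cell $c_*$ or $c_*^+$. This is because, while a fresh child exists, $S$ lies in the children up to the current one.
\item[(iii)] The families of touched links of one segment have at most $2^6$ traces. To see this, let $c\ne c_*$ be a cell that is not a barrier and has $Z_c\not\subseteq S$. Then $c$ is not chosen and contains a fresh child, so by (ii) a touched link contains $Z_c$ only if $c=c_*^+$. A segment meets at most two barriers. It also meets at most two guards outside $S$, since the rows of such guards form a final interval in which every row, except possibly the first, has a barrier. Hence every trace is a union of some of six fixed sets.
\end{itemize}

\emph{Counting.} Let $\cF$ be admissible. If it has no link and no port, then it lies in one child, which gives at most $|\Omega|\kappa_{\ell-1}$ traces. Single links and families containing $V$ give $O(|\Omega|)$ traces. Let us exclude these cases. Then every $S$-component of $\cF$ contains a link or a port, and all links of $\cF$ are touched.

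Let $s_0$ be the first slot at which a long edge of $\cF$ starts, with $s_0=\infty$ if there is none. Call \emph{special} the current child and, if $s_0\ne\infty$, also child $s_0$ and any child of its color in a chosen cell. By Lemma~\ref{l-table}(a) there are at most three special children.

If $\cF$ has no port, then by (i) its links lie in one segment, which we call \emph{relevant}. If $\cF$ has a port, we call relevant the first segment and the at most two segments meeting the cell of $s_0$. We claim that every link $E\in\cF$ meeting a child $s<s_0$ lies in a relevant segment. If there is a port, follow a shortest path in $\cF$ from $E$ to a port, and let $E'$ be its last link. By (i), $E$ and $E'$ lie in the same segment. Either $E'$ contains an eliminated guard, and this is the first segment, or the port is a long edge that meets a child $s'$ with $D_{s'}\subseteq E'$. In the latter case $s<s_0\le s'$, and the segment meets the cell of $s_0$. This proves the claim.

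Let us now record the following data:
\begin{itemize}
\item whether $\cF$ has a port, together with $s_0$ if it has one, and the relevant segment if it has none;
\item the trace of the links of $\cF$ in each relevant segment;
\item the trace of $\cF$ inside each special child;
\item for each of $c_*$ and $c_*^+$, whether a link of $\cF$ contains its set $Z_c$;
\item whether a long edge of $\cF$ starts at a slot whose color is not that of $s_0$.
\end{itemize}
There are $O(|\Omega|\kappa_{\ell-1}^3)$ possible records, and we show that the record determines the trace. The set $D$ is covered if there is a port, and otherwise the trace inside $D$ comes from the relevant segment. It remains to consider a child $s$ that is neither special nor gone.

If $s>s_0$ and its color differs from that of $s_0$, then $V_s$ is covered. If $s>s_0$ and the colors agree, then $s$ is fresh, so all long edges of $\cF$ start before $s$. The last item of the record then tells whether one of them contains $V_s$ or all are disjoint from it. If $s<s_0$, then all of them are disjoint from $V_s$.

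Suppose, then, that no long edge of $\cF$ meets $V_s$. As $D_s\cap S=\emptyset$, no short edge of child $s$ is in $\cF$, for its $S$-component would contain neither a link nor a port. So the trace inside $V_s$ is $D_s$ or $\emptyset$, according to whether a link of $\cF$ meets this child. For $s<s_0$ this is recorded by the claim above, and for $s>s_0$ it is recorded by (ii). This proves \eqref{e-kappa}.
\end{proof}

\begin{theorem}\label{t-hyper}
For every constant $C$ it is NP-hard to distinguish between the following two cases, for a hypergraph $\cH$ with $n$ vertices and at most $n$ hyperedges:
\begin{itemize}
\item[(a)] $w(\cH)\le n$;
\item[(b)] every run on $\cH$ has work more than $2^{(\log n)^C}$.
\end{itemize}
Consequently, unless P${}={}$NP, no polynomial time algorithm finds a run of polynomial work for every hypergraph with $w(\cH)\le n$. The same holds with quasi-polynomial time and work, unless NP has quasi-polynomial time algorithms.
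\end{theorem}

\begin{proof}
We may assume that $C$ is a positive integer, and we take $h=2C+1$. Choose an integer $a$, depending only on $h$, such that $n=N^a$ exceeds the numbers of vertices and hyperedges of $\cH$ and the bound in Lemma~\ref{l-yes}. Add isolated vertices until there are $n$ vertices. If the label cover instance has value $1$, then $w(\cH)\le n$. If its value is at most $\varepsilon$, consider a run of work $K$, and apply Lemma~\ref{l-no} to an order that refines it. By Lemma~\ref{l-blocks} we get $n+nK\ge2^M$. As $M$ has order $(\log n)^{C+1/2}$, this yields (b). Hardness follows from Theorem~\ref{t-DS}.

For the consequences, execute the supposed algorithm within its time bound, and test whether its output is a run with the promised work. For a large enough $C$ this distinguishes (a) from (b).
\end{proof}

\subsection{Elimination orders for polynomials}

The \emph{length} of a function is the least number of terms needed to write it as a real linear combination of products of factors $x_v$ and $1-x_v$. It is at most the number of its monomials, and it does not increase when variables are fixed. We begin with a standard restriction argument.

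\begin{lemma}\label{l-length}
The function $P_t=\prod_{a=1}^t(1-y_az_a)$ has length at least $(3/2)^t$.
\end{lemma}

\begin{proof}
Consider the $3^t$ restrictions in which each pair $(y_a,z_a)$ is left free, fixed to $(0,1)$, or fixed to $(1,0)$. After any of them, the product of all free variables has a nonzero coefficient in the multilinear form of $P_t$. So some term of a given representation survives and involves all free variables. If a term involves both $y_a$ and $z_a$, then at least one of the two ways of fixing this pair annihilates it. If it does not, then it cannot serve a restriction leaving this pair free. Hence one term serves at most $2^t$ restrictions.
\end{proof}

We reduce from the following form of the PCP theorem \cite{Feige}. Consider CNF formulas on $N$ variables in which each clause has three distinct variables and each variable occurs in exactly five clauses. There is a constant $\varepsilon>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses. We put $\eta=\varepsilon/40$ and assume that $N$ is large.

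The next lemma uses the fact that dense subgraphs of expanders have large components, cf.\ \cite{AC}.

\begin{lemma}\label{l-graph}
There are constants $\Delta$ and $\delta>0$ for which we can construct in polynomial time a graph $G$ on the $2N$ literals, of maximum degree at most $\Delta$, with the following properties.
\begin{itemize}
\item[(a)] A set of literals with no complementary pair induces components of size at most $\Delta$.
\item[(b)] A set of literals with at least $\eta N$ complementary pairs has a connected subset of size at least $\delta N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda=\eta/9$. Powers of the Margulis--Gabber--Galil graphs and the expander mixing lemma (see \cite{HLW}) provide a constant $\Delta$ and, for every square $p$, an explicit $\Delta$-regular bipartite multigraph with sides of size $p$ in which any $a$ left and $b$ right vertices span at most $\Delta ab/p+\lambda\Delta\sqrt{ab}$ edges. Choose $p$ with $N\le\Delta p\le4N$, and assign distinct edges to the variables. Place the positive literal of each variable at the left end of its edge and the negative literal at the right end. Two literals are adjacent in $G$ if they are complementary or placed at the same vertex. The degree bound and (a) are immediate.

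For (b), consider the subgraph formed by the edges of at least $\eta N$ variables. A component with $c<\lambda p$ vertices has at most $\Delta c^2/(4p)+\lambda\Delta c/2\le\lambda\Delta c$ edges. Together, such components have at most $2\lambda\Delta p\le8\lambda N<\eta N$ edges. Hence some component has at least $\lambda p$ vertices. The literals of its edges are connected in $G$, and we may take $\delta=\lambda/\Delta$.
\end{proof}

Our polynomial has a separate variable $x_\ell$ for each of the $2N$ literals $\ell$, and we identify $\ell$ with this variable. It also has a set $R$ of \emph{control variables}, consisting of $b_\ell,u_\ell,v_\ell$ for each literal and $d_e$ for each edge $e$ of $G$. For a clause $C$ write $x_C=\prod_{\ell\in C}x_\ell$. We define
\begin{align}
g&=\sum_\ell x_\ell(b_\ell-u_\ell v_\ell)-\sum_{e=\ell\ell'\in E(G)}(1-d_e)(x_\ell-x_{\ell'})^2,\label{e-g}\\
f&=g+2\sum_{r\in R}r-3\Big(\prod_{r\in R}r\Big)\sum_Cx_C.\notag
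\end{align}
Then $f$ has $n=\Theta(N)$ variables, $O(n)$ monomials and bounded coefficients. The idea is that a control variable is cheap to eliminate only when the eliminated literals meet almost all clauses, while eliminating many complementary pairs before that is expensive because of $g$.

Note that $g$ vanishes when all control variables are $1$, and that changing one control variable changes $g$ by at most $1$. Both properties pass to $g_S$ for any set $S$ of literals.

\begin{lemma}\label{l-project}
For every set $S$ of literals we have
\[
f_S=g_S+2\sum_{r\in R}r-3\Big(\prod_{r\in R}r\Big)\sum_{C:\,C\cap S=\emptyset}x_C.
\]
\end{lemma}

\begin{proof}
If some control variable is $0$, then the clause terms vanish. Otherwise $g$ vanishes, and it is optimal to set all variables in $S$ to $0$.
\end{proof}

\begin{lemma}\label{l-sat}
If the formula is satisfiable, then $f$ has a run with singleton blocks whose work is bounded by a constant.
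\end{lemma}

\begin{proof}
It suffices that each variable, when eliminated, occurs in a bounded number of monomials. First eliminate the true literals of a satisfying assignment. For any set $S$ of true literals, the maximization defining $g_S$ splits over the components of $G[S]$. By Lemma~\ref{l-graph}(a), $g_S$ is therefore a sum of functions of at most $4\Delta(\Delta+1)$ variables each, and each variable occurs in at most $\Delta+1$ of these functions. By Lemma~\ref{l-project}, each literal occurs in a bounded number of monomials of $f_S$.

Once $S$ consists of all true literals, we have $f_S=g_S+2\sum_{r\in R}r$, and every variable occurs in a bounded number of monomials. This function is increasing in each control variable. So eliminating one amounts to substituting $1$ for it, which increases no number of occurrences. After all of $R$ is eliminated the function is constant, and we eliminate the false literals.
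\end{proof}

\begin{lemma}\label{l-unsat}
Assume that every assignment violates at least an $\varepsilon$ fraction of the clauses. Then in every run whose blocks have size at most $\eta N$, some $f_{S_i}$ has length $2^{\Omega(N)}$.
\end{lemma}

\begin{proof}
Let $X$ be the first block that contains a control variable, and let $S$ be the union of the earlier blocks.

Suppose first that $S$ contains at least $\eta N$ complementary pairs. By Lemma~\ref{l-graph}(b) there is a connected set $A\subseteq S$ of $t\ge\delta N$ literals. Pick $\ell_0\in A$. In $f_S$ leave $u_\ell,v_\ell$ free for $\ell\in A$. Set to $0$ all remaining literals, all $d_e$ with $e\subseteq A$, and all $b_\ell$ with $\ell\in A\setminus\{\ell_0\}$. Set the other control variables to $1$. Then \eqref{e-g} becomes
\[
x_{\ell_0}-\sum_{\ell\in A}x_\ell u_\ell v_\ell-\sum_{\ell\ell'\in E(G[A])}(x_\ell-x_{\ell'})^2.
\]
This is $0$ when all $x_\ell=0$. As $A$ is connected, it is positive only when all $x_\ell=1$ and all $u_\ell v_\ell=0$, and then it equals $1$. So $g_S$ restricts to $P_t$. By Lemma~\ref{l-project}, $f_S$ restricts to $P_t$ plus an affine function, and by Lemma~\ref{l-length} its length is at least $(3/2)^t-2t-1$.

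Suppose now that $S$ contains fewer than $\eta N$ complementary pairs. Then the set $S'$ of literals in $S\cup X$ contains at most $2\eta N$. In $f_{S\cup X}$ set all remaining control variables to $1$. Distinguishing whether or not all of $R\cap X$ is set to $1$ in the maximization, we see from Lemma~\ref{l-project} that the result is
\begin{equation}\label{e-max}
2|R|+\max\Big\{-3\sum_{C:\,C\cap S'=\emptyset}x_C,\ \psi\Big\}.
\end{equation}
Here $\psi$ is the maximum, over nonempty $Z\subseteq R\cap X$, of $g_{S'}-2|Z|$ with exactly the control variables in $Z$ set to $0$. Since $|g_{S'}|\le|Z|$ for this setting, we have $-3\le\psi\le-1$. Moreover, $\psi$ depends only on the at most $2\eta N$ literals that share a summand of \eqref{e-g} with a variable of $R\cap X$.

Take an assignment that makes true every literal of $S'$ whose complement is not in $S'$. It violates at least $\varepsilon N=40\eta N$ clauses. A violated clause that meets $S'$ has a variable both of whose literals are in $S'$, so there are at most $10\eta N$ such clauses. At most $10\eta N$ clauses contain a literal on which $\psi$ depends. At least $20\eta N$ violated clauses are of neither kind. Each clause shares a variable with at most $12$ others. Hence we can greedily select $t\ge20\eta N/(1+12+12^2)$ of these clauses so that no clause of the formula shares variables with two selected ones.

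In each selected clause set one literal to $1$ and leave the other two free, and set all other remaining literals to $0$. Then $\psi$ becomes a constant $\psi_0\in[-3,-1]$, and the only surviving products $x_C$ are those of the selected clauses. Thus \eqref{e-max} becomes $2|R|+\psi_0-\psi_0P_t$, and $f_{S\cup X}$ has length at least $(3/2)^t-1$.
\end{proof}

\begin{theorem}\label{t-poly}
There are constants $K$ and $\gamma>0$ for which it is NP-hard to distinguish between the following two cases, for a polynomial $f$ with $n$ variables, at most $Kn$ monomials, and integer coefficients of absolute value at most $K$:
\begin{itemize}
\item[(a)] some run on $f$ with singleton blocks has work at most $K$;
\item[(b)] every run on $f$ has work at least $2^{\gamma n}$, and every run with blocks of size at most $\gamma n$ produces a function of length at least $2^{\gamma n}$.
\end{itemize}
Consequently, unless P${}={}$NP, no polynomial time algorithm finds a run of polynomial work for every polynomial that satisfies (a).
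\end{theorem}

\begin{proof}
A satisfiable formula gives (a) by Lemma~\ref{l-sat}. Assume that every assignment violates at least an $\varepsilon$ fraction of the clauses. A run with a block larger than $\eta N$ has work more than $2^{\eta N}$. Any other run produces a function of length $2^{\Omega(N)}$ by Lemma~\ref{l-unsat}. This function has at least as many monomials, so the work is $2^{\Omega(N)}$ by \eqref{e-growth}. Since $n=\Theta(N)$, we obtain (b) for a small enough $\gamma$. The consequence follows as in Theorem~\ref{t-hyper}.
\end{proof}

Note that every run has work at most $2^n$, so only the constants $K$ and $\gamma$ in this gap can be improved. Note also that the reduction has $n=O(N)$. Hence a rule with which Procedure SBVE finishes in time $2^{o(n)}$ on all polynomials satisfying (a) would solve the above gap version of 3-SAT in time $2^{o(N)}$.

\begin{thebibliography}{99}

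\bibitem{AC} N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Math.}, 72:15--19, 1988.

\bibitem{AM} A. Atserias and M. M\"uller. Automating resolution is NP-hard. \emph{J. ACM}, 67(5), 2020.

\bibitem{Bell} Z. Bell. Automating regular or ordered resolution is NP-hard. ECCC Report TR20-105, 2020.

\bibitem{BBD} B. Bergougnoux, \'E. Bonnet, and J. Duron. Mim-width is paraNP-complete. arXiv:2501.05638, 2025.

\bibitem{Bonnet} \'E. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

\bibitem{Boros} E. Boros. A dynamic programming algorithm for binary polynomial optimization. arXiv preprint, July 2026.

\bibitem{BH} E. Boros and P. L. Hammer. Pseudo-Boolean optimization. \emph{Discrete Appl. Math.}, 123:155--225, 2002.

\bibitem{CK} C. Chekuri and S. Khanna. On multidimensional packing problems. \emph{SIAM J. Comput.}, 33:837--851, 2004.

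\bibitem{CC} M. Cooper and M. Castro. Beyond hand-derived inequalities: decision diagrams for cut generation in binary polynomial optimization. arXiv:2607.28511, 2026.

\bibitem{CHJ} Y. Crama, P. Hansen, and B. Jaumard. The basic algorithm for pseudo-Boolean programming revisited. \emph{Discrete Appl. Math.}, 29:171--185, 1990.

\bibitem{DD} A. Del Pia and S. Di Gregorio. On the complexity of binary polynomial optimization over acyclic hypergraphs. \emph{Algorithmica}, 85:2189--2213, 2023.

\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. In \emph{Proc. STOC}, 2014. Numbering as in arXiv:1305.1979.

\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45:634--652, 1998.

\bibitem{HR} P. L. Hammer and S. Rudeanu. \emph{Boolean Methods in Operations Research and Related Areas}. Springer, 1968.

\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43:439--561, 2006.

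\bibitem{Korhonen} T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In \emph{Proc. FOCS}, 2021.

\bibitem{Lanzinger} M. Lanzinger. Tractability beyond $\beta$-acyclicity for conjunctive queries with negation. arXiv:2007.08876, 2020.

\bibitem{Lovasz} L. Lov\'asz. Coverings and colorings of hypergraphs. In \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

\bibitem{Nair} M. Nair. On Chebyshev-type inequalities for primes. \emph{Amer. Math. Monthly}, 89:126--129, 1982.

\bibitem{OPS} S. Ordyniak, D. Paulusma, and S. Szeider. Satisfiability of acyclic and almost acyclic CNF formulas. \emph{Theoret. Comput. Sci.}, 481:85--99, 2013.

\bibitem{RTL} D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. \emph{SIAM J. Comput.}, 5:266--283, 1976.

\bibitem{Sandeep} S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. In \emph{Proc. FOCS}, 2021.

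\end{thebibliography}

\end{document}
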